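# The Price of Connection Control in Cost Sharing with a Known Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ nodes that share the cost of connecting to a source, where each node can misreport its valuation and cut its adjacent edges. We ask how much expected social welfare is lost to edge cutting alone. Valuations are drawn independently from known finitely supported distributions. A mechanism must be truthful, be individually rational, and cover its cost at every report profile. It is compared with a designer who obeys the same constraints but knows the network. We first show that deterministic mechanisms have no finite approximation ratio, even for two nodes. Randomized mechanisms lose a factor of $n^{n-1}$ in the worst case, even if valuations are identically distributed and the informed designer makes only one fixed-price offer. We then give a randomized mechanism that matches this bound within a factor of 8 against such offers. Against arbitrary informed mechanisms, the optimal ratio is $2^{\Theta(m)}$, where $m$ is the number of candidate edges. If the cost need only be covered on average over the prior, the ratio is at most $n$.

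## 1 Introduction

In network cost sharing, a group of nodes want to be connected to a source and must pay for the edges that are used. Zhang, Zhang, Gu and Zhao [17] studied this problem when each node has a private valuation and also controls its adjacent edges. They showed that truthful, feasible and budget balanced mechanisms cannot approximate the maximum social welfare. They then proposed one mechanism aimed at efficiency and another aimed at budget balance.

However, their impossibility arguments use only misreported valuations, and apply equally to a designer who knows the network. So they do not tell us what connection control costs. A natural way to improve on them is to give the designer a prior over the valuations and to ask for a fraction of the welfare that is *attainable* when edges cannot be cut. We call the best ratio that can be guaranteed in this comparison the *price of connection control*.

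The difficulty is that the best division of the cost depends on the network. By cutting an edge, a node can steer the designer towards a division that favors it. The designer must therefore honor, on a large network, the divisions that it uses on the subnetworks, and one budget cannot honor many of them.

We show that this conflict can involve all spanning trees in which the source is a leaf. For every graph of candidate edges, there are edge costs and an i.i.d. prior under which every truthful, individually rational mechanism without deficit satisfies

$$\sum_{T}\frac{\text{expected welfare of the mechanism on }T}{\text{expected welfare of the best fixed-price offer on }T}\le 1+\varepsilon ,$$

where $T$ ranges over these trees (Theorem 1). The complete graph has $n^{n-1}$ of them. The bound allows randomization, budget surpluses and rewards for offering edges. It is a worst-case bound over priors, and under our priors a profitable connection is a very rare event.

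We complement it with two mechanisms. The first guesses a tree before reading any report, and is optimal up to a constant factor against fixed-price offers. The second covers its cost only on average over the prior and has ratio $n$. Hence the loss of $n^{n-1}$ arises from combining connection control with a budget that must hold at every profile.

## 2 Related Work

For a known network, Moulin and Shenker [13] studied the conflict between budget balance and efficiency. Feigenbaum *et al.* [8] proved that the two cannot be approximated simultaneously. Later work therefore measured efficiency by social cost, both without a prior [14] and with one [9]. We keep social welfare as the objective and change the benchmark. Besides [17], edge cutting has been studied with public budgets [15] and with private edge costs [16]. We know of no earlier bound on the welfare lost to edge cutting in cost sharing.

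The closest question has been asked for diffusion auctions [11], where buyers can hide their neighbors. Zhang, Zheng and Zhao [18] showed that no such auction maximizes expected revenue on all networks at once, and gave approximations. That setting has no shared cost, and its objective is revenue.

Our proofs draw on three ideas from bilateral trade.

First, truthful, individually rational and exactly balanced trading mechanisms are lotteries over fixed prices [10, 6]. Consequently, the trade probabilities of profiles that require different prices sum to at most one. Lemma 2 is an approximate version of this consequence for $n$ nodes and for mechanisms that may keep a surplus. It needs its own proof, since Babaioff, Nisan and Shaulker [1] showed that such mechanisms can outperform all lotteries over fixed prices.

Second, priors under which trade is rare are the standard hard instances for fixed prices [2, 5]. There the benchmark is the first best. Here fixed prices are themselves the benchmark, and the prior must single out different prices for each spanning tree.

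Third, Section 6 adapts the idea of Brustle *et al.* [3] of giving the residual surplus to a randomly chosen side of the market.

The following example shows the conflict that our construction multiplies.

**Example 1.** Let $c(s,1)=11$, $c(s,2)=10$ and $c(1,2)=0$. Node 1 has valuation 9 with probability $\delta^2$ and valuation 3 otherwise. Independently, node 2 has valuation 8 with probability $\delta$ and valuation 3 otherwise.

On the path $s,2,1$, the prices $(2,8)$ give expected welfare at least $\delta$. A deterministic mechanism gets $O(\delta^2)$ unless it selects both nodes at the valuations $(3,8)$. On the path $s,1,2$, the prices $(8,3)$ give at least $\delta^2$. A deterministic mechanism gets $O(\delta^3)$ unless it selects both nodes at $(9,3)$.

Suppose that a mechanism does both, and consider the triangle with valuations $(9,8)$. Each node can cut its edge to $s$, report 3, and be selected at a price of at most 3. Truthfulness then requires a total utility of at least $6+5$, but the available welfare is only 7.

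## 3 The Model

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $s$ be the source. The *candidate graph* $\Gamma$ is a connected simple graph on $V\cup\{s\}$ with $m$ edges and public costs $c(e)\ge0$. The actual *network* $G$ is a subset of its edges and is unknown to the designer. We write $\Gamma_i$ and $G_i$ for the edges of $\Gamma$ and $G$ at node $i$.

As in [17], a type of node $i$ is a pair $\theta_i=(E_i,v_i)$ with $E_i\subseteq\Gamma_i$ and $v_i\geq 0$. The node may report any $(E_i',v_i')$ with $E_i'\subseteq E_i$ and $v_i'\ge0$. An edge is *available* if each of its endpoints in $V$ reports it. The source makes no report (see Remark 1). The truthful profile for network $G$ and valuations $v$ is $\theta^{G,v}=((G_i,v_i))_{i\in V}$.

A mechanism maps each report profile $\theta$, possibly at random, to a set $g\subseteq V$ of selected nodes, a set $f$ of available edges connecting $g$ to $s$, and payments. The edges may pass through unselected nodes. Let $a_i(\theta)$ be the probability that $i$ is selected, and let $x_i(\theta)$ be its expected payment. Define

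$$u_i(\theta)=v_ia_i(\theta)-x_i(\theta),\qquad SW(\theta)=\mathbb E\Big[\sum_{i\in g}v_i-c(f)\Big].$$

We require that no node gains by cutting or misreporting, whatever the others report.

**Definition 1.** A mechanism satisfies **truthfulness** if $u_i(\theta)\ge v_ia_i(\theta')-x_i(\theta')$ for all $\theta$, all $i$, and all $\theta'=((E_i',v_i'),\theta_{-i})$ with $E_i'\subseteq E_i$.

We also require voluntary participation and payments that cover the cost.

**Definition 2.** A mechanism satisfies **individual rationality (IR)** if $u_i(\theta)\ge0$ for all $i$ and $\theta$. It has **no deficit** if $\sum_i x_i(\theta)\ge\mathbb E[c(f)]$ for all $\theta$. It is **admissible** if it is truthful, satisfies IR and has no deficit.

The expectations above are over the mechanism's own randomness only. Every admissible mechanism satisfies

$$0\le u_i(\theta)\le\sum_j u_j(\theta)\le SW(\theta).\tag{1}$$

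We also use three stronger properties from [17], required in every realization. *Feasibility* means that a selected node pays at most its reported valuation and an unselected node pays nothing. *Positiveness* means that payments are non-negative. *Budget balance* means that payments sum to exactly $c(f)$.

Valuations are drawn independently from known distributions with finite supports. A mechanism $M$ may depend on $\Gamma$, the costs and this prior. Its expected welfare on $G$ is $W_M(G)=\mathbb E_v[SW(\theta^{G,v})]$.

An *informed mechanism for $G$* asks only for valuations and may use all edges of $G$. It must be truthful in valuations, satisfy IR and have no deficit. The simplest ones are the following.

**Definition 3.** An **offer** consists of a tree $T$ containing $s$, a nonempty set $S$ of its other nodes, and prices $p_i\ge0$ with $\sum_{i\in S}p_i=c(T)$. If $v_i\ge p_i$ for all $i\in S$, it selects $S$ and $T$ and charges these prices. Otherwise it selects and charges nothing.

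An offer has non-negative welfare at every profile. We use three benchmarks:

- $\mathrm{OFF}(G)$ is the largest expected welfare of an offer with $T\subseteq G$, or 0 if there is none.
- $\mathrm{NB}(G)$ is the supremum over deterministic, feasible informed mechanisms that are *non-bossy*, meaning that a selected node cannot change the selected set by raising its valuation.
- $\mathrm{OPT}(G)$ is the supremum over all informed mechanisms.

Clearly $\mathrm{OFF}\le\mathrm{NB}\le\mathrm{OPT}$.

**Definition 4.** A mechanism $M$ has **ratio** $\rho$ against a benchmark $B$ if $\rho\, W_M(G)\ge B(G)$ for every network $G$.

## 4 Impossibility Results

Let $\mathcal T$ be the set of spanning trees of $\Gamma$ in which $s$ is a leaf.

**Theorem 1.** *Suppose that $\mathcal T\neq\emptyset$, and let $0<\varepsilon<1$. There are edge costs and a distribution $\nu$ on at most $n^3$ points such that, if valuations are i.i.d. from $\nu$, then $\mathrm{OFF}(T)>0$ for all $T\in\mathcal T$ and the following hold.*

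*(a) Every admissible mechanism $M$ satisfies $\sum_{T\in\mathcal T}W_M(T)/\mathrm{OFF}(T)\le1+\varepsilon$.*

*(b) If $M$ is also deterministic, then $W_M(T)\le\varepsilon\,\mathrm{OFF}(T)$ for all but at most one $T\in\mathcal T$.*

The construction uses two scales. On a coarse scale $\Delta$, each tree is encoded by a division of one unit of cost among the nodes. On a much finer scale $\omega$, the edge costs determine which divisions matter on each tree.

**Labels.** Assign distinct powers of two $h(i,e)\in\{1,2,4,\dots\}$ to the pairs with $i\in V$ and $e\in\Gamma_i$. Let $Z$ be the largest of them. A *triple* is $t=(i,e,e')$ with $e\in\Gamma_i$ and $e'\in\Gamma_{i+1}$, where node $n+1$ means node 1. Its label is

$$z_t=h(i,e)-h(i+1,e').$$

There are at most $n^3$ triples, and $|z_t|\le Z$. A nonzero difference of two powers of two determines both powers, so distinct triples have distinct labels.

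**Parameters.** Choose $\kappa>0$ with $(1+\kappa)^{n+nZ}\le1+\varepsilon/2$, and put

$$\Delta=\frac1{n^2(Z+1)},\qquad R=n\Big(1+\frac1\kappa\Big).$$

Then choose $\omega>0$ such that $\Delta/\omega$ is an integer and $\beta=2^m\omega$ satisfies

$$n\beta R^n\le\kappa\Delta.\tag{2}$$

Since $\kappa<1<R$, we also have $n\beta<\Delta$.

**Costs.** Give the edges the distinct weights $w(e)\in\{\omega,2\omega,\dots,2^{m-1}\omega\}$. Let $c(e)=1+w(e)$ if $e$ is adjacent to $s$, and $c(e)=w(e)$ otherwise. Each $T\in\mathcal T$ costs $1+w(T)$. The numbers $w(T)$ are distinct multiples of $\omega$ and are smaller than $\beta$.

**Prior.** Each triple $t=(i,e,e')$ gives a valuation

$$y_t=\frac1n+\Delta z_t+\Big(w(e)+\frac{\omega}{2n}\Big).$$

We call the bracketed term the *offset*. It lies in $(0,\beta)$, so the $y_t$ are distinct. Let $Y$ be the set of all $y_t$. Let $\nu(y)$ be proportional to $\lambda^{y/\omega}$ on $Y$, where

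$$\lambda=\frac{\varepsilon\omega}{4|\mathcal T||Y|^n}<1.$$

For $v\in Y^n$, let $z(v)$ be its vector of labels. The map $v\mapsto z(v)$ is injective. The *level* of an integer vector $z$ is $\ell(z)=\sum_iz_i$.

**Profiles on the whole graph.** For $z\in\{-Z,\dots,Z\}^n$, let $\bar\theta(z)$ be the profile in which each node $i$ reports all of $\Gamma_i$ and the valuation

$$\frac1n+\Delta z_i+\beta R^i.$$

Here the offset of node $i$ is $\beta R^i\le\Delta$.

Fix an admissible mechanism. Let $q(\theta)$ be the probability that it selects all of $V$, and write $\bar q(z)=q(\bar\theta(z))$. Let $\sigma(v)=\sum_iv_i-1$.

Every valuation used in the proof is within $1/n^2$ of $1/n$. Hence it is positive, any $n-1$ valuations sum to at most 1, and $\sigma(v)\le1$. Selecting a nonempty set costs at least 1, so selecting a proper subset of $V$ never gives positive welfare. By (1),

$$u_i(\theta)\le\sum_ju_j(\theta)\le q(\theta)\,\sigma(v).\tag{3}$$

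Moreover, if $\theta'$ arises from $\theta$ when node $i$ reports $E_i'\subseteq E_i$ and $v_i'\le v_i$, then truthfulness and $a_i\ge q$ give

$$u_i(\theta)\ge u_i(\theta')+(v_i-v_i')\,q(\theta').\tag{4}$$

We first show that service on a subnetwork forces service on the whole graph at slightly higher valuations. This is the only step that uses edge cutting.

**Lemma 1.** *If $v\in Y^n$ and $\ell(z(v))=0$, then $q(\theta^{G,v})\le(1+\kappa)^n\,\bar q(z(v))$ for every network $G$.*

*Proof.* For $0\le i\le n$, let $\theta^i$ be the profile in which nodes $1,\dots,i$ report as in $\bar\theta(z(v))$ and the others report as in $\theta^{G,v}$. Let $\sigma_i$ be the value of $\sigma$ at $\theta^i$. The labels sum to zero, so $\sigma_i$ is the sum of the offsets. Therefore, for $i\ge1$,

$$0<\sigma_{i-1}\le n\beta R^{i-1}\qquad\text{and}\qquad\sigma_i\ge\beta R^i.$$

Node $i$ can turn $\theta^i$ into $\theta^{i-1}$ by cutting the edges in $\Gamma_i\setminus G_i$ and lowering its valuation by

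$$\sigma_i-\sigma_{i-1}\ge\Big(1-\frac nR\Big)\sigma_i=\frac{\sigma_i}{1+\kappa}.$$

By (3), (4) and IR,

$$q(\theta^i)\,\sigma_i\ge u_i(\theta^i)\ge\frac{\sigma_i}{1+\kappa}\,q(\theta^{i-1}).$$

Thus $q(\theta^{i-1})\le(1+\kappa)q(\theta^i)$. Applying this for $i=1,\dots,n$ proves the lemma. ∎

Next, we show that on the whole graph the different divisions compete for one unit of probability.

**Lemma 2.** *We have $\sum_{z:\,\ell(z)=0}\bar q(z)\le(1+\kappa)^{nZ}$.*

*Proof.* All vectors in this proof lie in $\{-Z,\dots,Z\}^n$. Let $A(z)$ be the sum of $\bar q(z')$ over the vectors $z'$ of level zero with $z'\le z$ coordinatewise. If $\ell(z)<0$, then $A(z)=0$. We prove by induction on $d=\ell(z)\ge0$ that

$$A(z)\le(1+\kappa)^d\,\bar q(z).\tag{5}$$

For $d=0$, the two sides are equal.

Let $d\ge1$. Lower the valuation of node $i$ in steps of $\Delta$, applying (4) at each step and IR at the end. Every vector visited has level at most $d-1$, so

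$$u_i(\bar\theta(z))\ge\Delta\sum_{k=-Z}^{z_i-1}\bar q(k,z_{-i})\ge\frac{\Delta}{(1+\kappa)^{d-1}}\sum_{k=-Z}^{z_i-1}A(k,z_{-i}).$$

A vector $z'\le z$ of level zero contributes to exactly $z_i-z_i'$ terms of the last sum, and $\sum_i(z_i-z_i')=d$. Summing over $i$ gives

$$\sum_iu_i(\bar\theta(z))\ge\frac{d\Delta}{(1+\kappa)^{d-1}}\,A(z).$$

By (2), the value of $\sigma$ at $\bar\theta(z)$ is

$$d\Delta+\beta\sum_iR^i\le(1+\kappa)d\Delta.$$

Now (3) gives (5). Finally, apply (5) to $z=(Z,\dots,Z)$ and use $\bar q(z)\le1$. ∎

It remains to show that each tree needs its own divisions. For $T\in\mathcal T$, define

$$P_T=\{v\in Y^n:\sigma(v)=w(T)+\omega/2\},\qquad Q_T=\sum_{v\in P_T}q(\theta^{T,v}).$$

**Lemma 3.** *The sets $P_T$ are nonempty and pairwise disjoint, and $\ell(z(v))=0$ for all $v\in P_T$. Moreover, $\mathrm{OFF}(T)>0$ and*

$$\frac{W_M(T)}{\mathrm{OFF}(T)}\le Q_T+\frac{\varepsilon}{2|\mathcal T|}.$$

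*Proof.* The sets are disjoint because the numbers $w(T)$ are distinct. For $v\in Y^n$, let $e^i$ be the first edge of the triple that defines $v_i$. Then

$$\sigma(v)=\Delta\,\ell(z(v))+\sum_iw(e^i)+\frac\omega2.\tag{6}$$

If $v\in P_T$, then $\Delta|\ell(z(v))|=|w(T)-\sum_iw(e^i)|<n\beta<\Delta$. So the level is zero.

To find a member of $P_T$, let $e_T(i)$ be the first edge of the path from $i$ to $s$ in $T$. Let $v_i^*$ be the valuation of the triple $(i,e_T(i),e_T(i+1))$. The labels telescope to zero, and the edges $e_T(1),\dots,e_T(n)$ are exactly the edges of $T$. By (6), $v^*\in P_T$.

The probability of a profile $v$ is proportional to $\lambda^{\sigma(v)/\omega}$. So all members of $P_T$ have the same probability $\pi>0$. Consider the offer with tree $T$, set $V$ and prices $v_i^*-\omega/(2n)$. These prices are positive and sum to $c(T)$. The offer is accepted at $v^*$, which gives

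$$\mathrm{OFF}(T)\ge\pi\omega/2.$$

On the network $T$, selecting $V$ requires every edge. Hence

$$SW(\theta^{T,v})\le q(\theta^{T,v})\,(\sigma(v)-w(T)).$$

By (6), $\sigma(v)-w(T)$ is an odd multiple of $\omega/2$. There are three cases.

- It is negative. Then the welfare is at most 0.
- It equals $\omega/2$. Then $v\in P_T$, and these profiles together contribute at most $\pi Q_T\,\omega/2$.
- It is at least $3\omega/2$. Then $v$ has probability at most $\lambda\pi$, and the welfare is at most 1.

Therefore $W_M(T)\le\pi Q_T\,\omega/2+\lambda\pi|Y|^n$. Dividing by $\pi\omega/2$ and substituting $\lambda$ completes the proof. ∎

*Proof of Theorem 1.* By Lemma 3 and the injectivity of $v\mapsto z(v)$, the pairs $(T,v)$ with $v\in P_T$ have distinct label vectors, all of level zero. Lemmas 1 and 2 give

$$\sum_{T\in\mathcal T}Q_T\le(1+\kappa)^n\sum_{z:\,\ell(z)=0}\bar q(z)\le(1+\kappa)^{n+nZ}\le1+\frac\varepsilon2.$$

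Summing the inequality of Lemma 3 over $\mathcal T$ proves (a).

If $M$ is deterministic, the $Q_T$ are non-negative integers whose sum is below 2. At most one of them is nonzero, so Lemma 3 proves (b). ∎

**Corollary 1.** *The following hold against each of the three benchmarks, in the worst case over candidate graphs, costs and i.i.d. priors.*

1. *Deterministic admissible mechanisms guarantee no finite ratio, for any $n\ge2$.*
2. *Admissible mechanisms guarantee no ratio below $n^{n-1}$ with $n$ nodes.*
3. *Admissible mechanisms guarantee no ratio below $16^{\lfloor(m-1)/6\rfloor}$ with $m\ge7$ candidate edges.*

*Proof.* By Theorem 1(a), the ratio on its instance is at least $|\mathcal T|/(1+\varepsilon)$. By (b), a deterministic mechanism has ratio at least $1/\varepsilon$ whenever $|\mathcal T|\ge2$. For the complete graph, Cayley's formula [4] gives $|\mathcal T|=n\cdot n^{n-2}$. Letting $\varepsilon\to0$ proves the first two claims.

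For the third, join $\lfloor(m-1)/6\rfloor$ copies of $K_4$ in a chain, with consecutive copies sharing one node. Attach $s$ by one edge, and add pendant nodes to the chain until there are $m$ edges. Each copy has 16 spanning trees, and these can be chosen independently. ∎

**Remark 1.** Suppose that the source also discloses its true adjacent edges. Take a complete graph on $V$ and attach $s$ by one edge. That edge is present in every profile of the proof, so the disclosure carries no information. We still obtain a lower bound of $n^{n-2}$.

Table 1 collects these bounds and the guarantees proved in the next two sections.

**Table 1.** Bounds on the best worst-case ratio.

| Mechanisms | Benchmark | Lower bound | Upper bound |
|---|---|---|---|
| Deterministic, admissible | OFF, NB, OPT | $\infty$ | – |
| Randomized, admissible | OFF | $n^{n-1}$ | $8n^{n-1}$ |
| Randomized, admissible | NB | $n^{n-1}$ | $2^{n+3}n^{n-1}$ |
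| Randomized, admissible | OPT | $16^{\lfloor(m-1)/6\rfloor}$ | $2^m$ |
| Randomized, truthful, IR, cost covered on average over the prior | OPT | – | $n$ |

## 5 Random Tree Mechanism

In this section, we show that the lower bound is essentially attained by a mechanism that fixes the tree and the prices before it reads the reports. Let $\mathcal S$ be the set of subtrees of $\Gamma$ that contain $s$ and at least one edge. Each of them has an offer of maximum expected welfare, because the supports are finite.

> **Random Tree Mechanism (RTM)**
>
> **Input:** A report profile $\theta$.
>
> 1. Draw $T$ uniformly from $\mathcal S$.
> 2. If some edge of $T$ is unavailable, select and charge nothing.
> 3. Otherwise, run a fixed offer of maximum expected welfare among those with tree $T$.
>
> **Output:** The selected nodes, the selected edges and the payments.

**Example 2.** The triangle of Example 1 has $|\mathcal S|=5$. With probability $1/5$, RTM draws the path $s,2,1$, on which the prices $(2,8)$ are optimal for small $\delta$. Node 1 cannot make this draw more likely by cutting its edge to $s$.

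### 5.1 Properties of RTM

**Theorem 2.** *For every draw of $T$, RTM satisfies truthfulness, feasibility, positiveness and budget balance. In particular, it is admissible.*

*Proof.* The last three properties follow from Definition 3. For truthfulness, note that a report affects only whether the offer is executed. A node outside $S$ has utility 0 either way. A node in $S$ with $v_i<p_i$ prefers that the offer is not executed, and its truthful report ensures this. A node in $S$ with $v_i\ge p_i$ weakly prefers execution. If any of its reports leads to execution, so does its truthful report. ∎

**Theorem 3.** *RTM has ratio $|\mathcal S|\le8n^{n-1}$ against $\mathrm{OFF}$, and ratio $2^n|\mathcal S|$ against $\mathrm{NB}$.*

*Proof.* With probability $1/|\mathcal S|$, RTM draws the tree of a best offer for $G$. Every other draw gives non-negative welfare. This proves the ratio against $\mathrm{OFF}$. Counting the subtrees by the number $d$ of omitted nodes, Cayley's formula gives

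$$|\mathcal S|\le\sum_{d=0}^{n-1}\binom nd(n+1-d)^{n-1-d}\le(n+1)^{n-1}\sum_{d\ge0}\frac1{d!}\le\mathrm e^2n^{n-1}<8n^{n-1}.$$

It remains to prove $\mathrm{NB}(G)\le2^n\,\mathrm{OFF}(G)$. Take a mechanism as in the definition of $\mathrm{NB}(G)$. Fix a nonempty set $S$ and the valuations $v_{-S}$ outside it. Let $U$ be the set of non-negative vectors $v_S$ at which exactly $S$ is selected, and suppose that $U\ne\emptyset$. By non-bossiness, $U$ is upward closed.

Let $p_i=\inf\{v_i:v_S\in U\}$, and let $T_S$ be a minimum Steiner tree of $S\cup\{s\}$ in $G$. Given $\eta>0$, choose for each $i\in S$ a vector $v^i\in U$ with $v^i_i\le p_i+\eta$. Let $\hat v$ be the coordinatewise maximum of these vectors.

Both $\hat v$ and $(v^i_i,\hat v_{-i})$ belong to $U$. By truthfulness and feasibility, node $i$ pays at most $p_i+\eta$ at $\hat v$. There is no deficit at $\hat v$, so letting $\eta\to0$ gives $\sum_{i\in S}p_i\ge c(T_S)$.

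Scale the prices down so that they sum to $c(T_S)$. The resulting offer is accepted throughout $U$. It has at least the mechanism's welfare on $U$, and non-negative welfare elsewhere. By independence, the event $g=S$ contributes at most $\mathrm{OFF}(G)$ to the expected welfare given $v_{-S}$. The event $g=\emptyset$ contributes at most 0. Averaging over $v_{-S}$ and summing over $S$ finishes the proof. ∎

To compete with all informed mechanisms, we guess the whole network.

**Theorem 4.** *There is an admissible mechanism with ratio $2^m$ against $\mathrm{OPT}$.*

*Proof.* For each nonempty set $H$ of candidate edges, fix an informed mechanism for $H$ with expected welfare at least $(1-2^{-m})\mathrm{OPT}(H)$. Draw one of these $2^m-1$ sets uniformly. Run its mechanism if all its edges are available, and otherwise select and charge nothing.

Cutting an edge either has no effect or gives the node utility 0. So admissibility follows from the properties of the informed mechanisms. On a nonempty network $G$, the draw $H=G$ contributes at least $2^{-m}\mathrm{OPT}(G)$. The other draws contribute non-negative welfare by (1). On the empty network, the benchmark is 0. ∎

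## 6 Random Claimant Mechanism

RTM covers its cost at every profile. In this section, we require only that, on every network, the payments cover the cost in expectation over the prior. The idea is to maximize the utility of one random node plus the designer's profit.

We use Myerson's ironed virtual valuations [12], in their form for finite supports [7]. For each node $j$, there is a nondecreasing function $\varphi_j$ on the support of $v_j$ with the following two properties.

- **(M1)** If a selection probability $a(v_j)$ and a payment $x(v_j)$ are truthful and satisfy IR, then $\mathbb E[x(v_j)]\le\mathbb E[\varphi_j(v_j)a(v_j)]$.
- **(M2)** If $p$ is the smallest support point at which $\varphi_j$ takes the value $\varphi_j(p)$, then $p\Pr[v_j\ge p]=\mathbb E[\varphi_j(v_j)\mathbf 1_{v_j\ge p}]$.

We extend $\varphi_j$ to all reports by rounding down to the support, with value $-\infty$ below the support.

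> **Random Claimant Mechanism (RCM)**
>
> **Input:** A report profile $\theta$.
>
> 1. Draw a claimant $k\in V$ uniformly. Set $\psi_k=v_k$, and $\psi_j=\varphi_j(v_j)$ for $j\ne k$.
> 2. Consider all pairs $(T,S)$ in which $T$ is an available tree containing $s$, possibly without edges, and $S$ is a possibly empty set of its other nodes. Select the pair with the largest *score* $\sum_{j\in S}\psi_j-c(T)$. Break ties by larger $|S|$ and then by a fixed order.
> 3. Charge each selected node its critical value: the infimum of the valuations at which it is selected, with the rest of the profile fixed.
>
> **Output:** The selected nodes $S$, the selected edges $T$ and the payments.

**Example 3.** Take the triangle of Example 1 with $\delta<1/4$ and claimant 1. Here $\varphi_2(8)=8$ and $\varphi_2(3)=3-5\delta/(1-\delta)$. At $(9,8)$, the payments are $(2,3)$, leaving a deficit of 5. At $(9,3)$, they are $(7+5\delta/(1-\delta),\,3)$. This surplus offsets the deficit in expectation.

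### 6.1 Properties of RCM

**Theorem 5.** *For every draw of the claimant, RCM satisfies truthfulness, feasibility and positiveness. On every network, its expected payments over the prior cover its expected cost.*

*Proof.* Selection is monotone in a node's own valuation. So critical values give feasibility, positiveness and truthfulness in valuations.

For edge cutting, it suffices to show that an unselected node $j$ stays unselected if it cuts edges and keeps its valuation. Its critical value then cannot decrease. If $\psi_j<0$, it is never selected. If $\psi_j\ge0$, the winning tree does not contain $j$, since otherwise adding $j$ to $S$ would give a preferred pair. Hence the winning pair survives the cut and still wins.

For the budget, fix $G$ and $k$. Given the other valuations, a node $j\neq k$ is selected either never or on an interval $[p,\infty)$ with $p$ as in (M2). Thus

$$\mathbb E[x_j]=\mathbb E[\varphi_j(v_j)\mathbf 1_{j\in S}].\tag{7}$$

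The winning score is non-negative, because the empty pair has score 0. Also, the winning pair is the same at all valuations of $k$ at which $k$ is selected. Taking the infimum over these valuations when $k\in S$, we get at every profile

$$x_k+\sum_{j\in S\setminus\{k\}}\varphi_j(v_j)\ge c(T).$$

Taking expectations and using (7) proves the claim. ∎

**Theorem 6.** *RCM has ratio $n$ against $\mathrm{OPT}$.*

*Proof.* Fix $G$ and $k$. By feasibility and (7), the expected welfare of RCM is at least the expected winning score.

Take any informed mechanism for $G$, with selection probabilities $a_j^*$, payments $x_j^*$ and edges $f^*$. Let $U_j$ be the expected utility of node $j$ under it, and let $\Pi\ge0$ be its expected profit. Each of its outcomes contains a pair considered by RCM, with the same selected nodes and no larger cost. So, by (M1), the expected winning score is at least

$$\mathbb E\Big[v_ka_k^*+\sum_{j\ne k}\varphi_j(v_j)a_j^*-c(f^*)\Big]\ge\mathbb E\Big[v_ka_k^*+\sum_{j\ne k}x_j^*-c(f^*)\Big]=U_k+\Pi.$$

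Averaging over $k$ gives at least $(\sum_kU_k+\Pi)/n$. The numerator is the expected welfare of the informed mechanism. ∎

## 7 Conclusions

We have separated the welfare lost to connection control from the welfare lost to private valuations. When the cost must be covered at every profile, the worst-case price of connection control is unbounded for deterministic mechanisms. For randomized mechanisms, it is $\Theta(n^{n-1})$ against fixed-price offers and $2^{\Theta(m)}$ against all informed mechanisms. Covering the cost on average over the prior reduces it to at most $n$. We do not claim that our mechanisms run in polynomial time, or that they satisfy the symmetry, ranking and utility monotonicity axioms of [17].

As a function of $n$ alone, the price against all informed mechanisms lies between $n^{n-1}$ and $2^{n(n+1)/2}$, and we leave this gap open. It is also open how far the price falls for priors with monotone hazard rates, or when only a constant fraction of the cost must be covered.

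## References

[1] M. Babaioff, N. Nisan, and A. Shaulker. The power and limits of money burning in bilateral trade. arXiv:2611.05505, 2026.

[2] L. Blumrosen and S. Dobzinski. (Almost) efficient mechanisms for bilateral trading. *Games and Economic Behavior*, 2021.

[3] J. Brustle, Y. Cai, F. Wu, and M. Zhao. Approximating gains from trade in two-sided markets via simple mechanisms. In *EC*, 2017.

[4] A. Cayley. A theorem on trees. *Quarterly Journal of Pure and Applied Mathematics*, 1889.

[5] R. Colini-Baldeschi, P. Goldberg, B. de Keijzer, S. Leonardi, and S. Turchetta. Fixed price approximability of the optimal gain from trade. arXiv:1710.08394, 2017.

[6] J. Čopič and C. Ponsatí. Optimal robust bilateral trade: Risk neutrality. *Journal of Economic Theory*, 2016.

[7] E. Elkind. Designing and learning optimal finite support auctions. In *SODA*, 2007.

[8] J. Feigenbaum, A. Krishnamurthy, R. Sami, and S. Shenker. Hardness results for multicast cost sharing. *Theoretical Computer Science*, 2003.

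[9] H. Fu, B. Lucier, B. Sivan, and V. Syrgkanis. Cost-recovering Bayesian algorithmic mechanism design. In *EC*, 2013.

[10] K. Hagerty and W. Rogerson. Robust trading mechanisms. *Journal of Economic Theory*, 1987.

[11] B. Li, D. Hao, D. Zhao, and T. Zhou. Mechanism design in social networks. In *AAAI*, 2017.

[12] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[13] H. Moulin and S. Shenker. Strategyproof sharing of submodular costs: Budget balance versus efficiency. *Economic Theory*, 2001.

[14] T. Roughgarden and M. Sundararajan. Quantifying inefficiency in cost-sharing mechanisms. *Journal of the ACM*, 2009.

[15] T. Zhang, D. Zhao, J. Zhang, and S. Gu. Connection incentives in cost sharing mechanisms with budgets. arXiv:2311.08911, 2023.

[16] T. Zhang, D. Zhao, J. Zhang, and S. Gu. Cost sharing under private costs and connection control on directed acyclic graphs. arXiv:2311.08903, 2023.

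[17] T. Zhang, J. Zhang, S. Gu, and D. Zhao. Cost sharing under private valuation and connection control. In *AAMAS*, 2023. arXiv:2303.03083.

[18] Y. Zhang, S. Zheng, and D. Zhao. Optimal diffusion auctions. In *ECAI*, 2024.
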